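# Sequential Subspace Optimization Adapts to Every Modulus of Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Narkiss and Zibulevsky bound the error of Sequential Subspace Optimization (SESOP) on a smooth convex function by $LR^2/N^2$. Here $L$ is the Lipschitz constant of the gradient, $R$ is the Euclidean distance to a solution, and $N$ counts iterations. We prove a bound that improves with the number of stored gradients.

Let the linearization error of a convex differentiable function be at most $\omega(h)$, where $\omega$ is any even function whose growth along rays is between linear and quadratic. We associate with $\omega$ a sequence of scalar functions $\omega_1\ge\omega_2\ge\cdots$, its *widths*. With exact subspace minimization, normalized gradient weights and $m$ stored gradients, the error of SESOP is at most $16N\omega_k(R/N^{3/2})$, where $k=\lceil\min(m,N)/8\rceil$. A finer form of this bound contains $LR^2/N^2$ as a special case. The method uses neither $\omega$ nor $R$.

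We also prove a lower bound for each such $\omega$. When all gradients are stored, SESOP is optimal up to an absolute factor in the number of gradients. The comparison is with all deterministic methods that know $\omega$ and $R$ and may search the span of their gradients for free.

## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is convex and differentiable with gradient $g(x)$, and $n$ is large. We assume that a minimizer $x^*$ satisfies $\|x^*-x_0\|\le R$, where $x_0$ is the starting point, $R>0$, and $\|\cdot\|$ is the Euclidean norm. For iterates $x_i$ we write $g_i=g(x_i)$ and $\epsilon_i=f(x_i)-f(x^*)$.

The SESOP method [12] minimizes $f$ over a sequence of small subspaces. Theorem 1 of [12] states that an $L$-Lipschitz gradient gives

$$\epsilon_{N+1}\le LR^2/N^2. \tag{2}$$

(The last substitution in that proof yields about twice this value. We compare with the bound as stated.) The guarantee does not improve when the subspaces are enlarged, and one direction of large curvature is enough to make it poor. We address both limitations.

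### 1.1 Optimal and universal methods

The order $1/N^2$ is due to Nemirovski [13] and Nesterov [16]. Kim and Fessler [8] and Drori [3] found the exact minimax error in high dimension, which is asymptotic to $LR^2/N^2$. Drori and Taylor [4] attained it by subspace searches. The leading constant in (2) is therefore best possible, and a stronger theorem must use finer information about $f$ than $L$. Two kinds of information have been used.

*The degree of smoothness.* Optimal rates for Hölder gradients go back to [14]. They are attained without knowledge of the exponent in [10], [17], [19], and general moduli are treated in [18], [22]. In these works the modulus depends only on the length of a step, in a norm given to the method.

*The distribution of curvature among directions.* For quadratic problems, conjugate gradients (CG) removes each outlying large eigenvalue at the price of one iteration [1]. Gains from decaying spectra are also known for functions with a Lipschitz Hessian [11] and for bilinear games [7].

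Guzmán [5] raised the question of complexity when smoothness and distance to the solution are measured in different norms. The role of the memory of SESOP in strongly convex problems is studied in [9].

### 1.2 Direction-dependent smoothness

We treat both kinds of information together. A function $\omega:\mathbb R^n\to[0,\infty]$ is a *modulus* if

$$\omega(0)=0,\qquad \omega(-h)=\omega(h),\qquad s\,\omega(h)\le\omega(sh)\le s^2\omega(h)\quad\text{for } s\ge1. \tag{3}$$

It is a *modulus of $f$* if

$$f(x+h)\le f(x)+\langle g(x),h\rangle+\omega(h)\qquad\text{for all }x,h. \tag{4}$$

Examples are the $p$-th power of any seminorm, $1\le p\le2$, and sums of such terms. Condition (3) loses at most a factor of two against the best even bound in (4); see Appendix A.

For a unit vector $e$ and $t>0$, define

$$\omega(e;t)=\inf\{\omega(h):\langle e,h\rangle=t\},\qquad 
\omega_k(t)=\sup_{e_1,\dots,e_k\ \text{orthonormal}}\ \min_{j\le k}\ \omega(e_j;t), \tag{5}$$

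with $\omega_k=0$ for $k>n$. We call $\omega_k$ the $k$-th *width*. It is large only if progress is expensive along each of $k$ orthogonal directions. The widths are nonincreasing in $k$, and (3) gives

$$s\,\omega_k(t)\le\omega_k(st)\le s^2\omega_k(t)\qquad\text{for } s\ge1. \tag{6}$$

For $\omega(h)=\frac L2\|h\|^2$, the first $n$ widths all equal $Lt^2/2$.

Theorem 1 bounds the error of SESOP by a width whose index is proportional to the number of stored gradients. Theorem 2 bounds from below, by $\omega_{N+1}$, the error of deterministic methods that use $N$ gradients and search their span. With all gradients stored, the two bounds match up to absolute constants for every modulus. Theorem 3 extends the outlier property of CG to non-quadratic functions, again with all gradients stored.

The gain can be a power of $N$. With all gradients stored, a Hessian bounded by a fixed matrix $H$ gives error at most $64\operatorname{tr}(H)R^2/N^3$. Section 4.3 exhibits a norm for which the error is $O(R^2n\log n/N^4)$, although eigenvalue bounds give only $R^2/N^2$ for $N\le n/2$.

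Several ingredients are borrowed. The orthogonality argument is Nemirovski's, as presented in [12]. Normalized gradient weights, with a telescoping analysis in the Euclidean smooth case, appear in Richtárik and Mahran [20]. Proposition 1 is a form of a classical inequality for uniformly smooth functions [2]. The resisting oracle is that of Nemirovski and Yudin [15], which Guzmán and Nemirovski [6] combined with smoothing. What we add is the analysis by widths, and a smoothing that avoids the logarithmic loss incurred in [6] for the maximum norm.

Section 2 contains the method and the three theorems. Section 3 discusses the cost of an iteration, Section 4 gives examples, and Section 5 concludes.

## 2 SESOP with normalized weights

### 2.1 The search subspaces

Fix $m\ge1$ and write $\hat g_i=g_i/\|g_i\|$. The subspace $S_i$ used at iteration $i$ must contain the following directions.

1. **Recent gradients:** $g_j$ for $\max(0,i-m+1)\le j\le i$.
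2. **Total displacement:** $x_i-x_0$.
3. **Normalized sum:** $d_i=\frac12\hat g_0+\hat g_1+\dots+\hat g_i$.

Other directions, such as previous steps, may be added freely.

### 2.2 Summary of the algorithm

For $i=0,1,\dots$:

1. Compute $g_i$. If $g_i=0$, stop and regard all later iterates as equal to $x_i$.
2. Form $S_i$.
3. Let $x_{i+1}$ minimize $f$ on $x_i+S_i$.

**Implementation notes.**

1. As in [12], the minimization is exact. We assume throughout that these minima are attained, which holds for instance when $f$ has bounded level sets.
2. The only change from [12] is the vector $d_i$. It can replace the weighted gradient sum used there, or be added to it. A subspace of dimension at most $m+2$ suffices.
3. If all gradients are stored, then $d_i\in S_i$ automatically and no change is needed. The choice $S_i=\operatorname{span}(g_0,\dots,g_i)$ is the greedy method of [4].

### 2.3 Complexity analysis

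**Theorem 1.** *Let $f$ be convex and differentiable with modulus $\omega$, and let $\|x^*-x_0\|\le R$. Let $N\ge1$ and $k\ge0$ be integers such that*

$$T=N-2k\lceil N/m\rceil\ge1.$$

*Then the method of Section 2.2 satisfies*

$$\epsilon_N\le T\,\omega_{k+1}\!\left(\frac{R\sqrt{2N}}{T^2}\right). \tag{7}$$

*In particular, for every $N\ge1$, with $\bar m=\min(m,N)$,*

$$\epsilon_N\le16N\,\omega_{\lceil\bar m/8\rceil}\!\left(\frac{R}{N^{3/2}}\right). \tag{8}$$

For $k=0$ and $\omega(h)=\frac L2\|h\|^2$, inequality (7) reads $\epsilon_N\le LR^2/N^2$, which implies (2). A single run satisfies (7) for all admissible $\omega$, $k$ and $N$ at once.

**Proof of Theorem 1.** We may assume $\epsilon_N>0$. Then $\epsilon_0\ge\dots\ge\epsilon_N>0$, and $g_0,\dots,g_N$ are nonzero. Exact minimization gives $g_{i+1}\perp S_i$, so

$$g_{i+1}\perp x_{i+1}-x_i,\qquad g_{i+1}\perp x_{i+1}-x_0,\qquad g_{i+1}\perp d_i,\qquad g_i\perp g_j\ \text{ for }0<|i-j|\le m. \tag{9}$$

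The argument rests on three propositions.

**Proposition 1.** *For every $h$ and every $i<N$,*

$$\epsilon_i-\epsilon_{i+1}\ge\langle g_i-g_{i+1},h\rangle-\omega(h). \tag{10}$$

*Proof.* Convexity and (9) give the left inequality below, and (4) gives the right one:

$$f(x_{i+1})-\langle g_{i+1},h\rangle\le f(x_i-h)\le f(x_i)-\langle g_i,h\rangle+\omega(h).\qquad\blacksquare$$

**Proposition 2.** *Put $\xi_i=\epsilon_i/\|g_i\|$ and $\eta_i=\sqrt{\xi_i\xi_{i+1}}$. Then*

$$\xi_i\le\langle\hat g_i,x_0-x^*\rangle,\qquad\sum_{i=0}^{N-1}\eta_i\le R\sqrt N. \tag{11}$$

*Proof.* By convexity and (9), $\epsilon_i\le\langle g_i,x_i-x^*\rangle=\langle g_i,x_0-x^*\rangle$. Hence

$$\sum_{i<N}\eta_i\le\sum_{i<N}\frac{\xi_i+\xi_{i+1}}2\le\left\langle d_{N-1}+\tfrac12\hat g_N,\ x_0-x^*\right\rangle.$$

Each $\hat g_{i+1}$ is orthogonal to $d_i$, so $\|d_{N-1}+\frac12\hat g_N\|^2=N-\frac12$. The Cauchy–Schwarz inequality finishes the proof. ∎

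Put $y_i=g_i-g_{i+1}$. By (9),

$$\|y_i\|^2=\|g_i\|^2+\|g_{i+1}\|^2\ge2\|g_i\|\,\|g_{i+1}\|>0. \tag{12}$$

Let $\hat y_i=y_i/\|y_i\|$. Given $t>0$, call step $i$ *stiff* if $\omega(\hat y_i;t)>\omega_{k+1}(t)$.

**Proposition 3.** *At least $T$ of the steps $0,\dots,N-1$ are not stiff.*

*Proof.* Divide the steps into $\lceil N/m\rceil$ blocks of at most $m$ consecutive indices. By (9), the gradients involved in one block are pairwise orthogonal. The vectors $\hat y_i$ with even index in that block are therefore orthonormal, and so are those with odd index. By (5), an orthonormal family contains at most $k$ vectors $e$ with $\omega(e;t)>\omega_{k+1}(t)$. So each block has at most $2k$ stiff steps. ∎

We now complete the proof. Set

$$\epsilon=\epsilon_N,\qquad t=R\sqrt{2N}/T^2,\qquad \delta=\omega_{k+1}(t).$$

We may assume $\delta<\infty$. Take a step $i$ that is not stiff, and let $s=\sqrt{\epsilon_i\epsilon_{i+1}}/\epsilon\ge1$. Apply (10) to $sh$, where $\langle\hat y_i,h\rangle=t$. Using $\omega(sh)\le s^2\omega(h)$ and taking the infimum of $\omega(h)$ over such $h$, we obtain

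$$\epsilon_i-\epsilon_{i+1}\ge st\|y_i\|-s^2\delta.$$

Divide by $s^2$ and use (12):

$$\epsilon^2\left(\frac1{\epsilon_{i+1}}-\frac1{\epsilon_i}\right)+\delta\ge\frac{\sqrt2\,t\,\epsilon}{\eta_i}. \tag{13}$$

Sum (13) over exactly $T$ steps that are not stiff. The differences of reciprocals are nonnegative, and their total over all steps is at most $1/\epsilon$. By Cauchy–Schwarz and (11), the selected values $1/\eta_i$ add up to at least $T^2/(R\sqrt N)$. Thus

$$\epsilon+T\delta\ge\frac{\sqrt2\,t\,\epsilon\,T^2}{R\sqrt N}=2\epsilon,$$

which is (7).

For (8), take $k=\lceil\bar m/8\rceil-1$. Since $k<\bar m/8$ and $\lceil N/m\rceil\le2N/\bar m$, we have $T>N/2$. The argument of the width in (7) equals $sRN^{-3/2}$ with $s=\sqrt2N^2/T^2\ge1$. Now apply (6) and $Ts^2=2N^4/T^3\le16N$. ∎

### 2.4 Optimality for each modulus

Let $\mathcal F(\omega,R)$ consist of the convex differentiable functions that have modulus $\omega$, attain their minimum on every affine subspace, and have a minimizer within distance $R$ of $x_0$.

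An *$N$-gradient method* is a deterministic procedure that knows $\omega$, $R$ and $x_0$. It queries $N$ arbitrary points in turn and then outputs an arbitrary point. After each query it receives:

- the value and gradient of $f$ at the queried point;
- the entire restriction of $f$ to $x_0+\operatorname{span}\{\text{gradients received so far}\}$.

This model includes all deterministic first-order methods. It also includes $N$ iterations of SESOP, provided the optional directions lie in the span of the gradients. Let $\mathcal E(N)$ be the infimum, over $N$-gradient methods, of the worst-case error on $\mathcal F(\omega,R)$.

**Theorem 2.** *For every modulus $\omega$, every $R>0$ and every $N\ge0$, with $K=N+1$,*

$$\mathcal E(N)\ge\frac K9\,\omega_K\!\left(\frac R{K^{3/2}}\right). \tag{14}$$

*Consequently, SESOP with all gradients stored satisfies, on every $f\in\mathcal F(\omega,R)$,*

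$$\epsilon_{4K}\le13\,\mathcal E(N),\qquad\epsilon_{170K}\le\mathcal E(N). \tag{15}$$

**Proof of Theorem 2.** We first construct a smooth substitute for the maximum of $K$ numbers. Let

$$\phi(a)=\begin{cases}a,&a\ge0,\\ \frac12(e^{2a}-1),&a<0.\end{cases}$$

For $z\in\mathbb R^K$ define, by backward recursion,

$$P_K(z)=z_K,\qquad P_j(z)=P_{j+1}(z)+\phi\big(z_j-P_{j+1}(z)\big). \tag{16}$$

**Proposition 4.** *Each $P_j$ is convex, continuously differentiable, and nondecreasing in every coordinate. Moreover:*

*(a) $\max_{l\ge j}z_l-(K-j)/2\le P_j(z)\le\max_{l\ge j}z_l$.*

*(b) If $z_j\ge z_l$ for all $l>j$, then $P_j(z)=z_j$ and $\nabla P_j(z)$ is the $j$-th coordinate vector.*

*(c) Let $z(\tau)$ be a curve with $|z_l'|\le r$ and with each $z_l'$ Lipschitz of constant $r^2$. Then $p_j(\tau)=P_j(z(\tau))$ has a Lipschitz derivative, $|p_j'|\le r$, and $p_j''\le9r^2$ almost everywhere.*

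*Proof.* We have $\phi'(a)=\min(1,e^{2a})$. The map $(a,b)\mapsto b+\phi(a-b)$ is therefore convex, continuously differentiable, and nondecreasing in both arguments. Its value lies between $\max(a,b)-\frac12$ and $\max(a,b)$. Backward induction gives the first sentence and (a).

Statement (b) is immediate for $j=K$. For $j<K$, (a) gives $z_j\ge P_{j+1}(z)$. Since $\phi(a)=a$ and $\phi'(a)=1$ for $a\ge0$, (b) follows.

Statement (c) holds for $j=K$. For $j<K$ put $\theta=\phi'(z_j-p_{j+1})\in(0,1]$. Then

$$p_j'=\theta z_j'+(1-\theta)p_{j+1}',$$

so $p_j'$ is Lipschitz and $|p_j'|\le r$. Since $\log\theta=2\min(0,z_j-p_{j+1})$, we have $|\theta'|\le4r\theta$ almost everywhere. Hence

$$p_j''=\theta'(z_j'-p_{j+1}')+\theta z_j''+(1-\theta)p_{j+1}''\le8r^2\theta+r^2\theta+9r^2(1-\theta)=9r^2.\qquad\blacksquare$$

Put $t=RK^{-3/2}$. If $\omega_K(t)=0$, then (14) is trivial. Otherwise fix $0<\delta<\omega_K(t)$ and choose orthonormal $e_1,\dots,e_K$ with $\omega(e_j;t)\ge\delta$ for all $j$. Write $r(h)=\max_j|\langle e_j,h\rangle|/t$. Since $\omega$ is even, $\omega(h)\ge\delta$ whenever $r(h)=1$. Rescaling by (3) gives

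$$\omega(h)\ge\delta\min\{r(h),\,r(h)^2\}\qquad\text{for all }h. \tag{17}$$

Define

$$\zeta(a)=\tfrac12-K+\begin{cases}\frac12(a+K)^2,&|a+K|\le1,\\ |a+K|-\frac12,&|a+K|>1.\end{cases}$$

This function is convex, and both $\zeta$ and $\zeta'$ are $1$-Lipschitz. It satisfies $\zeta(a)=a$ for $a\ge0$, and hence $\zeta(a)\le|a|$ everywhere. Its minimum is $\zeta(-K)=\frac12-K$.

Let $u=(u_1,\dots,u_K)$ be any reordering of $e_1,\dots,e_K$ with arbitrary signs. Set

$$z_j(x)=\zeta\big(\langle u_j,x-x_0\rangle/t\big),\qquad f_u(x)=\frac{2\delta}9P_1(z(x)).$$

**Proposition 5.** *We have $f_u\in\mathcal F(\omega,R)$ and $\min f_u\le\frac{2\delta}9(\frac12-K)$.*

*Proof.* The function $f_u$ is differentiable. It is convex because $P_1$ is convex and nondecreasing and each $z_j$ is convex. Apply Proposition 4(c) along $x+\tau h$ with $r=r(h)$. Together with (17), this gives

$$f_u(x+h)-f_u(x)-\langle\nabla f_u(x),h\rangle\le\frac{2\delta}9\min\left\{2r,\ \frac92r^2\right\}\le\omega(h).$$

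The point $x_0-Kt\sum_ju_j$ minimizes every $z_j$, so it minimizes $f_u$. Its distance from $x_0$ is $K^{3/2}t=R$, and Proposition 4(a) bounds its value as claimed. By the lower bound in (a), $f_u$ is a coercive function of the projection of $x-x_0$ onto $\operatorname{span}(e_1,\dots,e_K)$. It therefore attains its minimum on every affine subspace. ∎

Now fix a method, with queries $q_1,\dots,q_N$ and output $q_K$. We choose $u$ as the method runs. When $q_j$ is produced, let $u_j$ maximize $\langle u_j,q_j-x_0\rangle$ among the vectors $\pm e_l$ whose index $l$ is still unused. For every later completion of $u$,

$$z_j(q_j)\ge0,\qquad z_j(q_j)\ge z_l(q_j)\quad\text{for } l>j.$$

By Proposition 4(b) and (16), the value and gradient of $f_u$ at $q_j$ depend only on $u_1,\dots,u_j$, and the gradient lies in their span. On $x_0+\operatorname{span}(u_1,\dots,u_j)$ all $z_l$ with $l>j$ vanish. So the restriction of $f_u$ to this set also depends only on $u_1,\dots,u_j$. Every answer is thus consistent with the final $u$.

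At the output, $z_K(q_K)\ge0$, so $P_1(z(q_K))\ge-(K-1)/2$. Therefore

$$f_u(q_K)-\min f_u\ge\frac{2\delta}9\left(-\frac{K-1}2+K-\frac12\right)=\frac{K\delta}9.$$

Letting $\delta$ increase to $\omega_K(t)$ proves (14).

To obtain (15), apply (7) after $cK$ iterations, where $c\ge4$ is an integer, with $m\ge cK$ and $k=K-1$. Then $T\ge(c-2)K$. The argument of the width is $\beta t$, where $\beta=\sqrt{2c}\,K^2/T^2\le1$. By (6) and (14),

$$\epsilon_{cK}\le T\beta\,\omega_K(t)\le\frac{9\sqrt{2c}}{c-2}\,\mathcal E(N).$$

The factor is below $13$ for $c=4$ and below $1$ for $c=170$. ∎

### 2.5 One iteration per outlying direction

For quadratic upper bounds, the dependence on the number of bad directions can be sharpened to that of CG.

**Theorem 3.** *Let $f$ be convex and differentiable, with $\|x^*-x_0\|\le R$. Suppose that, for some $\lambda>0$ and some subspace $E$ of dimension $k$,*

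$$f(x+h)\le f(x)+\langle g(x),h\rangle+\tfrac\lambda2\|h\|^2\qquad\text{for all }x\text{ and all }h\perp E.$$

*If $S_i=\operatorname{span}(g_0,\dots,g_i)$ for all $i$, then for every $N>k$,*

$$\epsilon_N\le\frac{2\lambda R^2}{(N-k)(N-k+2)}. \tag{18}$$

No curvature bound is required along $E$, and the method does not know $E$.

**Proof of Theorem 3.** Assume $\epsilon_N>0$, and let $Q$ be the orthogonal projection onto $E^\perp$. The vectors $\hat g_0,\dots,\hat g_N$ are orthonormal, so (11) and Bessel's inequality give $\sum_{i\le N}\xi_i^2\le R^2$.

For $i<j$ we have $g_j\perp x_i-x_j$. The proof of Proposition 1, applied to this pair with $h=Q(g_i-g_j)/\lambda$, gives

$$\|Q(g_i-g_j)\|^2\le2\lambda(\epsilon_i-\epsilon_j).$$

Let $b=\lfloor(N+1-k)/2\rfloor\ge1$. Divide $(0,1/\epsilon_N]$ into $b$ intervals of length $\ell=1/(b\epsilon_N)$. Group the indices $0,\dots,N$ according to the interval containing $1/\epsilon_i$. In one nonempty group, put

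$$w_i=\|g_i\|^{-2},\qquad W=\sum w_i,\qquad\bar g=\frac1W\sum w_ig_i,\qquad p_i=w_i\epsilon_i.$$

With all sums taken over this group,

$$\begin{aligned}
\sum w_i\|Q(g_i-\bar g)\|^2&=\frac1W\sum_{i<j}w_iw_j\|Q(g_i-g_j)\|^2\\
&\le\frac{2\lambda}W\sum_{i<j}p_ip_j\left(\frac1{\epsilon_j}-\frac1{\epsilon_i}\right)\\
&\le\frac{\lambda\ell}{2W}\Big(\sum p_i\Big)^2\le\frac{\lambda\ell}2\sum\xi_i^2.
\end{aligned}$$

For the second inequality, place mass $p_i$ at $1/\epsilon_i$. The double sum is the integral, over the interval, of the mass to the left of a point times the mass to its right. This product is at most $\frac14(\sum p_i)^2$. The last inequality is Cauchy–Schwarz.

Let $V$ be spanned by $E$ and the group means $\bar g$, so that $\dim V\le k+b$. For $i$ in a group with mean $\bar g$, we have $\operatorname{dist}(\hat g_i,V)^2\le w_i\|Q(g_i-\bar g)\|^2$. By orthonormality,

$$N+1-k-b\le\sum_{i=0}^N\operatorname{dist}(\hat g_i,V)^2\le\frac{\lambda R^2}{2b\,\epsilon_N}.$$

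Since $4b(N+1-k-b)\ge(N-k)(N-k+2)$, inequality (18) follows. ∎

## 3 Cost of the subspace minimization

Our bounds count gradients and treat subspace searches as inexpensive. This is the accounting of [12, Section 3] for objectives

$$f(x)=\varphi(Ax)+\psi(x),$$

where products with $A$ and $A^T$ dominate the work.

Normalization preserves it. Given $Ax_i$, the gradient $g_i$ takes one product with $A^T$, and its image $Ag_i$ takes one product with $A$. The images of $d_i$, $x_i-x_0$ and $x_{i+1}$ are then linear combinations of stored vectors. An iteration therefore costs two matrix-vector products for every $m$. Storage is $O(m)$ vectors, and the work of the inner minimization also grows with $m$.

## 4 Examples

We start with ellipsoidal moduli. Let $H\succeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Denote the harmonic mean of the first $k$ of them by

$$\bar\lambda_k=\frac{k}{1/\lambda_1+\dots+1/\lambda_k},$$

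with $\bar\lambda_k=0$ when $k>\operatorname{rank}H$. Appendix B shows that, for $1\le p\le2$,

$$\omega(h)=\tfrac1p(h^THh)^{p/2}\quad\Longrightarrow\quad\omega_k(t)=\tfrac1p(\bar\lambda_kt^2)^{p/2}. \tag{19}$$

We have $\bar\lambda_k\le\operatorname{tr}(H)/k$. Also $\bar\lambda_{2j}\le2\lambda_{j+1}$, however large the first $j$ eigenvalues are. For $p=2$, inequality (8) becomes

$$\epsilon_N\le\frac{8\bar\lambda_{\lceil\bar m/8\rceil}R^2}{N^2}\le\frac{64\operatorname{tr}(H)R^2}{\min(m,N)\,N^2}. \tag{20}$$

### 4.1 Tomography and basis pursuit

The test problems of [12] have the form $\frac12\|Ax-y\|^2+\psi(x)$, with $\psi$ convex and $\nabla\psi$ Lipschitz of some constant $L_\psi$. The first bound in (20) applies with $H=A^TA+L_\psi I$. When the subspace is the span of all gradients, Theorem 3 gives

$$\epsilon_N\le\min_{0\le k<\min(N,n)}\frac{2\big(\sigma_{k+1}(A)^2+L_\psi\big)R^2}{(N-k)^2},$$

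where $\sigma_j(A)^2$ is the $j$-th largest eigenvalue of $A^TA$. The bound (2) involves $\sigma_1(A)$ at every iteration.

### 4.2 Linear classification

Let $f(x)=\frac1J\sum_{j=1}^J\varphi_j(\langle a_j,x\rangle)$ with $\|a_j\|\le1$. Suppose the losses are convex and differentiable, and $|\varphi_j'(a)-\varphi_j'(b)|\le C|a-b|^{p-1}$ for some $p\in[1,2]$.

By Jensen's inequality, $\frac Cp(h^THh)^{p/2}$ is a modulus of $f$, where $H=\frac1J\sum_ja_ja_j^T$ has trace at most one. Under our standing attainment assumptions, (8) and (19) give

$$\epsilon_N=O\!\left(\frac{CR^p}{N^{3p/2-1}\min(m,N)^{p/2}}\right).$$

The universal methods of [10], [17] guarantee this order without the factor $\min(m,N)^{p/2}$. With all gradients stored, the rate is $N^{-3}$ for the logistic loss. For differentiable convex approximations of the hinge loss with slopes in $[-1,0]$, it is $N^{-1}$ in place of $N^{-1/2}$, uniformly in the smoothing parameter.

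### 4.3 A gain that eigenvalues do not detect

Consider $\omega(h)=\frac12\|Ah\|_\infty^2$. It is a modulus of $\log\sum_j\cosh((Ax-y)_j)$, for example. If $A=I$, then $\omega_k(t)=t^2/2$ for $k\le n$. Theorem 2 then gives $\mathcal E(N)\ge R^2/(18(N+1)^2)$ for $N<n$. Other well-conditioned matrices behave differently.

**Proposition 6.** *There is an absolute constant $C$ such that, for every sufficiently large $n$, some symmetric matrix $A$ with $\frac12I\preceq A^2\preceq\frac32I$ has the following properties.*

*(a) The widths of $\omega(h)=\frac12\|Ah\|_\infty^2$ satisfy $\omega_k(t)\le Ct^2\,n\log n/k^2$ for all $k$ and $t$.*

*(b) Every subspace of codimension at most $n/2$ contains $h\ne0$ with $\omega(h)\ge\frac18\|h\|^2$.*

The proof is in Appendix C. By (a) and (8), SESOP with all gradients stored satisfies

$$\epsilon_N=O\!\left(\frac{R^2\,n\log n}{N^4}\right)$$

on all of $\mathcal F(\omega,R)$. By (b), every $H$ with $\omega(h)\le\frac12h^THh$ has more than $n/2$ eigenvalues of size at least $\frac14$. For $N\le n/2$, bounds of the CG type such as (18) therefore give nothing better than order $R^2/N^2$ on this class. At $N=\lfloor n/2\rfloor$, the width bound is smaller by a factor of order $N/\log N$.

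## 5 Conclusions

The guarantee $LR^2/N^2$ is one case of a bound that holds for every modulus and improves as more gradients are stored. With all gradients stored, one method without parameters is optimal up to an absolute constant on all the classes $\mathcal F(\omega,R)$ at once.

These results assume exact subspace minimization and a Euclidean bound on the distance to a solution. The lower bound concerns deterministic methods in the model of Section 2.4. We have not shown that the dependence on $m$ is best possible when $m$ is much smaller than $N$.

## Appendix

### A The growth condition (3)

Let $D(x,h)=f(x+h)-f(x)-\langle g(x),h\rangle$. The best even bound in (4) is $\rho(h)=\sup_x\max\{D(x,h),D(x,-h)\}$. Put

$$\omega_f(h)=\sup_{s\ge1}\rho(sh)/s^2.$$

This function is even, convex and zero at the origin, which gives the lower growth bound in (3). The upper growth bound follows from the definition. Since $\omega_f\ge\rho$, it is a modulus of $f$.

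To see that $\omega_f\le2\rho$, let $v(\tau)=f(x+\tau h)$. Then

$$v'(\tau+1)-v'(\tau)=D(x+\tau h,h)+D(x+(\tau+1)h,-h)\le2\rho(h).$$

As $v'$ is nondecreasing, for $s\ge1$ we get $D(x,sh)\le2\rho(h)\int_0^s\lceil\tau\rceil\,d\tau\le2s^2\rho(h)$. The same holds for $-h$. ∎

### B Proof of (19)

Suppose first that $H\succ0$. The minimum of $h^THh$ subject to $\langle e,h\rangle=t$ is $t^2/(e^TH^{-1}e)$. For orthonormal $e_1,\dots,e_k$, Ky Fan's inequality gives

$$\sum_{j\le k}e_j^TH^{-1}e_j\ge\sum_{j\le k}1/\lambda_j.$$

Some $e_j$ therefore has $e_j^TH^{-1}e_j\ge1/\bar\lambda_k$, which proves the upper bound on $\omega_k$. For singular $H$, apply this to $H+\varepsilon I$ and let $\varepsilon\to0$.

For the lower bound we may assume $\lambda_k>0$. Restrict $H$ to the span of its first $k$ eigenvectors and invert it there. Every real symmetric matrix has constant diagonal in some orthonormal basis. For this inverse the constant is $1/\bar\lambda_k$, so such a basis gives equality. ∎

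### C Proof of Proposition 6

Let $W$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent centered Gaussians, of variance $2$ on the diagonal and $1$ elsewhere. Its law is invariant under orthogonal conjugation, and $\|W\|\le3\sqrt n$ with probability tending to one. On this event $G=I+W/(6\sqrt n)$ satisfies $\frac12I\preceq G\preceq\frac32I$, and we take $A=G^{1/2}$. By duality,

$$\omega(e;t)=\frac{t^2}{2\|A^{-1}e\|_1^2}.$$

**(a)** For $k<8\log(2n)$, the claim follows from $\omega_k(t)\le\frac34t^2$. For $8\log(2n)\le k\le n$, put

$$q=\left\lfloor\frac k{8\log(2n)}\right\rfloor,\qquad\rho=\frac1{270}\sqrt{\frac{qk}n}.$$

Let $\mathcal Y$ be the set of $n\times k$ matrices $Y$ whose columns have $\ell_1$-norm at most $\rho$ and which satisfy $\frac23I\preceq Y^TY\preceq2I$. This set does not depend on $W$.

If orthonormal $e_1,\dots,e_k$ all had $\|A^{-1}e_j\|_1\le\rho$, then $Y=A^{-1}[e_1\cdots e_k]$ would satisfy $Y^TGY=I$ and belong to $\mathcal Y$. We show that with high probability no such $Y$ exists. It then follows that $\omega_k(t)\le t^2/(2\rho^2)$, which is (a).

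*One fixed matrix.* Write $Y\in\mathcal Y$ as $US$, where $U^TU=I$ and $S=(Y^TY)^{1/2}$. In the Frobenius norm,

$$\|Y^TGY-I\|_F\ge\tfrac23\|U^TGU-S^{-2}\|_F=\frac1{9\sqrt n}\|U^TWU-B\|_F$$

for a nonrandom symmetric $B$. The square of the last norm has the law of $2\|Z-c\|^2$, where $c$ is fixed and $Z$ is standard Gaussian in dimension $d=k(k+1)/2$. Since $\mathbb E\,e^{-7\|Z-c\|^2/2}\le8^{-d/2}$, Markov's inequality gives

$$\mathbb P\big(\|Z-c\|^2\le d/8\big)\le(e^{7/8}/8)^{d/2}\le e^{-k^2/4}.$$

As $d/4\ge k^2/9$, with probability at least $1-e^{-k^2/4}$ we have

$$\|Y^TGY-I\|_F>\frac k{27\sqrt n}. \tag{21}$$

*All matrices.* Maurey's lemma (see [21]) states that every point of the $\ell_1$-ball of radius $\rho$ is within Euclidean distance $\rho/\sqrt q$ of an average of $q$ vertices of that ball. Applied to each column, it covers $\mathcal Y$ by at most $(2n)^{qk}\le e^{k^2/8}$ Frobenius balls of radius $k/(270\sqrt n)$. Choose a point of $\mathcal Y$ in each ball that meets $\mathcal Y$. These points form a net of radius $k/(135\sqrt n)$.

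Inequality (21) holds on the whole net except with probability at most $e^{-k^2/8}$. The sum of these probabilities over $k\ge8\log(2n)$ tends to zero. When $\|G\|\le\frac32$, the map $Y\mapsto Y^TGY$ is Lipschitz on $\mathcal Y$ with constant $3\sqrt2<5$. A solution of $Y^TGY=I$ in $\mathcal Y$ would thus contradict (21) at the nearest net point.

**(b)** Let $\Pi$ be the orthogonal projection onto the image of the given subspace under $A$. Its trace is at least $n/2$, so $\Pi_{jj}\ge\frac12$ for some $j$. The $j$-th column $v$ of $\Pi$ satisfies $v_j=\|v\|^2\ge\frac12$. For $h=A^{-1}v$ we obtain

$$\|Ah\|_\infty^2\ge v_j^2\ge\tfrac12\|v\|^2\ge\tfrac14\|h\|^2.\qquad\blacksquare$$
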